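\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\um}{\underline{m}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Coset Code Inner Bounds for the\\
3-User Classical-Quantum Broadcast Channel}
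\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two general inner bounds of
Gouiaa and Padakandla to the capacity region of a memoryless 3-user
classical-quantum broadcast channel with a finite input alphabet and
finite-dimensional outputs. One bound uses coset codes, and the other combines
them with unstructured common codes. Each receiver applies the ordinary
square-root measurement. Its error is at most the trace norm of the
off-diagonal part of a Gram matrix. We split that part according to which
codewords are wrong and estimate each piece with its own typical projectors.
Tests for different error events are therefore never combined, and no tilting,
auxiliary space or hypothesis testing theorem is needed. The encoder is
analyzed by one classical collision count.
\end{abstract}

\section{Introduction}
\label{sec:intro}

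A random coding proof in network information theory usually has two parts. A
covering estimate shows that the encoder can find a suitable tuple of
codewords. A packing estimate shows that a decoder does not mistake this tuple
for another. When the channel output is classical, the packing estimate is a
union bound over the ways in which a tuple can be wrong. When the output is
quantum, the natural tests for these events do not commute, and this step
becomes the hard part of the proof.

We consider a 3-user classical-quantum broadcast channel (3-CQBC), in which one
transmitter sends independent messages to three receivers (Rxs). Marton's
scheme \cite{Marton}, adapted to two quantum Rxs by Savov and Wilde
\cite{SavWil}, uses unstructured codes. With three Rxs it can be useful for one
Rx to decode the \emph{sum} of two codewords meant for the others, which calls
for coset codes. Padakandla and Pradhan developed this idea for classical
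channels \cite{PadPra}. Gouiaa and Padakandla \cite{GP} extended it to the
3-CQBC. Their main results are the inner bound $\alpha_S$ of
\cite[Thm.~3]{GP}, in which every Rx decodes such a sum, and the inner bound
$\alpha_{US}$ of \cite[Thm.~4]{GP}, which adds unstructured common codes. We
prove both.

What do the existing arguments require? For $\alpha_S$ each Rx decodes four
codewords at once. The decoder in \cite{GP} follows Sen's method of tilting,
smoothing and augmentation \cite{Sen}. Fifteen tests are dilated to projectors,
fourteen of these are tilted in an enlarged space, and the received state is
tilted too. The analysis uses Sen's tilted-span and smoothing estimates, a
noncommutative union bound and the Hayashi--Nagaoka inequality. Binning is
handled by a soft covering lemma. The bound $\alpha_{US}$ is stated with an
indication that this proof generalizes.

The simplest treatment of simultaneous decoding of arbitrarily many codewords
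that we know of is Wilde's \cite{Wilde}, which removes Sen's smoothing
estimates. It keeps the tilting. It attaches weak auxiliary labels to the
states, merges tests from the quantum Stein lemma through a geometric estimate
on the label vectors, applies Cheng's trace inequality, and then removes the
labels. Decoders without tilting were known for two codewords \cite{Fawzi}; see
also \cite{KubNag}.

Our proof does not merge tests at all. Let $G$ be the block Gram matrix of the
weighted states that a Rx must distinguish. Let $G_E$ be the part of $G$
indexed by pairs of tuples that differ exactly in the set $E$ of components.
The square-root measurement has error at most
\[
 \sum_{E\neq\emptyset}\|G_E\|_1 .
\]
This inequality takes the place of the union bound. Each summand changes little
when the states are perturbed slightly. We may therefore truncate the states
\emph{differently for each $E$}, and a second moment computation then bounds
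that summand. The measurement itself is never modified. The whole argument is
in Sec.~\ref{sec:gram} and needs only basic matrix analysis and the law of
large numbers. For the encoder, we describe every code by a hash function,
which for a coset code is its syndrome. Superposition, binning and the
dependence between nested coset codes are then covered by a single collision
count, so $\alpha_S$ and $\alpha_{US}$ follow from the same theorem.

Several ingredients are borrowed. Expressing the square-root measurement
through $\sqrt G$ goes back to Hausladen \emph{et al.} \cite{HJSWW}; see
\cite{Mon} for mixed states. We pass from $\sqrt G$ to $G$ by the
Powers--St{\o}rmer inequality \cite{PS}. The idea of expanding over subsets and
smoothing each term separately is due to Colomer and Winter \cite{ColWin} and
to Cheng, Gao and Berta \cite{CGB}, who used it for decoupling and convex
splitting. Its use on the Gram matrix of a decoding problem is, to our
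knowledge, new. The resulting Thm.~\ref{thm:dec} concerns distributed
compression with quantum side information. That rate region is due to Winter
\cite{Winter}, and simultaneous decoders for independent two-universal hashes
were obtained by tilting in \cite{SalWin,Wilde}. Our contribution there is the
proof. The conversion of a hashed source into a channel code, including the
treatment of superposition, follows Yassaee, Aref and Gohari \cite{YAG}; see
also \cite{RenRen,MurMiy}. Adding syndromes is the idea of K\"orner and Marton
\cite{KM}. The collision count is that of the leftover hash lemma \cite{ILL},
with an extra case for nested codes whose counterpart appears in \cite{PadPra}.

Our results concern vanishing average error over memoryless channels. We do not
claim the one-shot joint typicality lemma of \cite{Sen}, and we do not revisit
the examples in \cite{GP} that compare coset codes with unstructured codes.

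\medskip\noindent\textbf{Organization}: Sec.~\ref{sec:prelim} states the
problem and proves the decoding theorem. Sec.~\ref{sec:role} explains how coset
codes enter. Sec.~\ref{sec:main} proves a general inner bound, using two short
propositions that are proved in the appendices. Sec.~\ref{sec:regions} obtains
$\alpha_S$ and $\alpha_{US}$ by a change of variables.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\subsection{Notation and Problem Statement}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and
logarithms are binary. We write $[K]=\{1,\dots,K\}$. When $i,j,k$ appear
together, $\{i,j,k\}=[3]$. A set used as a subscript denotes a tuple for random
variables and a sum for rates: $Z_E=(Z_a:a\in E)$ and
$r_E=\sum_{a\in E}r_a$. The von Neumann entropy is $H$. The trace norm and the
Hilbert--Schmidt norm satisfy
\begin{equation}
\label{eq:cs}
 \|KL\|_1\le\|K\|_2\|L\|_2,\qquad \|K\|_1^2\le \rank(K)\,\|K\|_2^2 .
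\end{equation}
We use the weak law of large numbers in the following form, which also applies
to a probability mass function (PMF).

\begin{fact}
\label{fact:aep}
Let $\rho$ be a state and $\delta>0$. The sum of the eigenvalues of
$\rho^{\otimes n}$ lying outside
$[2^{-n(H(\rho)+\delta)},2^{-n(H(\rho)-\delta)}]$ tends to $0$ as
$n\to\infty$.
\end{fact}

A 3-CQBC is a family $(\rho_x:x\in\cX)$ of states on $Y_1Y_2Y_3$ together with
a cost function $\kappa:\cX\to[0,\infty)$. Put
$\rho_{x^n}=\bigotimes_t\rho_{x_t}$ and
$\bar\kappa(x^n)=\frac1n\sum_t\kappa(x_t)$.

\begin{definition}
A code of length $n$ has message sets $\cM_1,\cM_2,\cM_3$, an encoder
$e:\cM_1\times\cM_2\times\cM_3\to\cX^n$, and for each $j$ a measurement (POVM)
$\{\mu_{j,m_j}:m_j\in\cM_j\}$ on $Y_j^n$. Its error and its cost are the
averages, over a uniform $\um=(m_1,m_2,m_3)$, of
\[
 1-\tr\big[(\mu_{1,m_1}\otimes\mu_{2,m_2}\otimes\mu_{3,m_3})\rho_{e(\um)}\big]
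 \qquad\text{and}\qquad \bar\kappa(e(\um)).
\]
\end{definition}

\begin{definition}
A quadruple $(R_1,R_2,R_3,\tau)$ is achievable if there are codes of length
$n\to\infty$ with $\frac1n\log|\cM_j|\to R_j$ for each $j$, error tending to
$0$, and limiting cost at most $\tau$. The capacity region $\mathcal C$ is the
set of achievable quadruples.
\end{definition}

As usual, $\mathcal C$ is convex by time sharing and closed by a diagonal
argument.

\subsection{Analysis of Simultaneous Decoding via the Gram Matrix}
\label{sec:gram}

Let $Z=(Z_a:a\in\cL)$ be a finite tuple of possibly dependent random variables,
with PMF $p$ and support $\cZ$. Let
$\rho^{ZY}=\sum_z p(z)\kb zz\otimes\rho_z$. For $z\in\cZ^n$, write $z_a$ for
the length-$n$ sequence of its $a$-components and $\rho_z$ for the product
state. The \emph{difference set} of $z,z'\in\cZ^n$ is
$d(z,z')=\{a\in\cL:z_a\ne z'_a\}$. Complements are taken in $\cL$.

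\begin{theorem}
\label{thm:dec}
For each $n$ let $h$ be a random function from $\cZ^n$ to a finite set. Suppose
there is $\delta>0$ such that, for all $n$ and all distinct $z,z'\in\cZ^n$,
\begin{equation}
\label{eq:hyp}
 \Pr[h(z)=h(z')]\le 2^{-n(H(Z_E|Z_{E^c},Y)+3\delta)},
 \qquad\text{where }E=d(z,z').
\end{equation}
Then there is a POVM, depending on $h$, that recovers $Z^n$ from $h(Z^n)$ and
$Y^n$ with an error probability $\epsilon(h)$ satisfying
$\E\,\epsilon(h)\to0$.
\end{theorem}

\begin{proof}
Put $\omega_z=p^n(z)\rho_z$ and $\Pi_z=\kb zz\otimes I$, and define
\[
 \Psi=\sum_{z\in\cZ^n}\kb{h(z)}{z}\otimes\sqrt{\omega_z},\qquad
 G=\Psi^\dagger\Psi=\sum_{z,z':\,h(z)=h(z')}
 \kb{z}{z'}\otimes\sqrt{\omega_z}\sqrt{\omega_{z'}} .
\]
Then $\|\Psi\|_2=1$, and the weighted states to be distinguished are
$\Psi\Pi_z\Psi^\dagger=\kb{h(z)}{h(z)}\otimes\omega_z$.

For any operator $K$ on the same space as $G$ and any $E\subseteq\cL$, let
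$K_E=\sum_{d(z,z')=E}\Pi_zK\Pi_{z'}$. Thus $K=\sum_EK_E$, and $K_\emptyset$ is
the block diagonal part of $K$. Let $\Delta_a$ erase the blocks with
$z_a\ne z'_a$. This map is the average of the conjugations by the unitaries
$\sum_z\chi(z_a)\Pi_z$ over all $\pm1$-valued functions $\chi$, so it does not
increase the trace norm. Hence
\begin{equation}
\label{eq:mask}
 K_E=\Big[\prod_{a\in E}(\mathrm{id}-\Delta_a)\prod_{a\notin E}\Delta_a\Big](K)
 \qquad\text{satisfies}\qquad \|K_E\|_1\le2^{|E|}\|K\|_1 .
\end{equation}

\noindent\textbf{Decoding POVM:} Take the polar decomposition
$\Psi=\Lambda\sqrt G$, so that $\Lambda^\dagger\Psi=\sqrt G$ and
$\Lambda\Lambda^\dagger$ projects onto the range of $\Psi$. Use the square-root
measurement $\mu_z=\Lambda\Pi_z\Lambda^\dagger$. The remaining element
$I-\Lambda\Lambda^\dagger$ has probability zero and may be added to any
outcome. The probability that $z$ occurs and $z'$ is declared is
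\[
 \tr(\mu_{z'}\Psi\Pi_z\Psi^\dagger)=\|\Pi_{z'}\sqrt G\,\Pi_z\|_2^2 .
\]

\noindent\textbf{Error analysis:} Since $\sqrt{G_\emptyset}$ is block diagonal,
\begin{equation}
\label{eq:union}
 \epsilon(h)=\sum_{z\ne z'}\|\Pi_{z'}\sqrt G\,\Pi_z\|_2^2
 \le\big\|\sqrt G-\sqrt{G_\emptyset}\big\|_2^2
 \le\|G-G_\emptyset\|_1\le\sum_{E\ne\emptyset}\|G_E\|_1 .
\end{equation}
The middle inequality is that of Powers and St{\o}rmer, whose proof we recall.
With $D_\pm=\sqrt G\pm\sqrt{G_\emptyset}$ we have
$G-G_\emptyset=\frac12(D_-D_++D_+D_-)$ and $-D_+\le D_-\le D_+$. A unit
eigenvector $v$ of $D_-$ with eigenvalue $t$ therefore satisfies
$|\langle v|(G-G_\emptyset)|v\rangle|=|t|\langle v|D_+|v\rangle\ge t^2$.
Summing over an orthonormal eigenbasis gives the inequality.

It remains to show that $\E\|G_E\|_1\to0$ for one fixed $E\neq\emptyset$.

\smallskip\noindent\underline{\emph{Truncation for this $E$}}: For each value
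$c$ of $z_{E^c}$ let $\sigma_c=\sum_{z:\,z_{E^c}=c}\omega_z$. The $\omega_z$
are the blocks of $(\rho^{ZY})^{\otimes n}$, and the $\sigma_c$ are the blocks
of $(\rho^{Z_{E^c}Y})^{\otimes n}$. Define the spectral projectors
\[
 \pi_z=\big\{\omega_z\ge2^{-n(H(Z,Y)+\delta)}\big\},\qquad
 \pi'_c=\big\{\sigma_c\le2^{-n(H(Z_{E^c},Y)-\delta)}\big\},
\]
and put
\[
 b_z=\pi'_{z_{E^c}}\sqrt{\omega_z}\,\pi_z,\qquad
 \tilde\Psi=\sum_z\kb{h(z)}{z}\otimes b_z,\qquad
 \tilde G=\tilde\Psi^\dagger\tilde\Psi .
\]
With $c=z_{E^c}$, the two terms of
$\sqrt{\omega_z}-b_z=(I-\pi'_c)\sqrt{\omega_z}+\pi'_c\sqrt{\omega_z}(I-\pi_z)$
have orthogonal ranges. Thus
\[
 \|\Psi-\tilde\Psi\|_2^2\le
 \sum_c\tr[(I-\pi'_c)\sigma_c]+\sum_z\tr[(I-\pi_z)\omega_z]=:\beta_n .
\]
The number $\beta_n$ does not depend on $h$, and it tends to $0$ by
Fact~\ref{fact:aep}. Now
$G-\tilde G=\Psi^\dagger(\Psi-\tilde\Psi)+(\Psi-\tilde\Psi)^\dagger\tilde\Psi$
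and $\|\tilde\Psi\|_2\le1$. So \eqref{eq:cs} and \eqref{eq:mask} give
\begin{equation}
\label{eq:trunc}
 \|G_E\|_1\le\|\tilde G_E\|_1+2^{|E|+1}\sqrt{\beta_n}.
\end{equation}

\noindent\underline{\emph{Second moment}}: Let
$\tilde\sigma_c=\sum_{z:\,z_{E^c}=c}b_zb_z^\dagger$. Then
\[
 0\le\tilde\sigma_c\le\pi'_c\sigma_c\pi'_c\le2^{-n(H(Z_{E^c},Y)-\delta)}I,
 \qquad \sum_c\tr\tilde\sigma_c\le1 .
\]
In the sum below every trace is nonnegative. We apply \eqref{eq:hyp} and then
extend the sum to all pairs with $z_{E^c}=z'_{E^c}$:
\begin{align*}
 \E\|\tilde G_E\|_2^2
 &=\sum_{d(z,z')=E}\Pr[h(z)=h(z')]\,
   \tr\big(b_zb_z^\dagger\,b_{z'}b_{z'}^\dagger\big)\\
 &\le2^{-n(H(Z_E|Z_{E^c},Y)+3\delta)}\sum_c\tr\tilde\sigma_c^2
 \;\le\;2^{-n(H(Z,Y)+2\delta)} .
\end{align*}
The range of $\tilde G_E$ lies in that of $\sum_z\kb zz\otimes\pi_z$, which has
dimension at most $2^{n(H(Z,Y)+\delta)}$. By \eqref{eq:cs},
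$\E\|\tilde G_E\|_1^2\le2^{-n\delta}$. Together with \eqref{eq:trunc} and
\eqref{eq:union}, this proves the theorem.
\end{proof}

\begin{remark}
The projectors $\pi'_c$ belonging to different sets $E$ need not commute. This
causes no difficulty because they are introduced after \eqref{eq:union} and
never occur in the same expression.
\end{remark}

\section{Role of Coset Codes and Structure of the Coding Strategy}
\label{sec:role}

A coset code is a level set of a linear map, its syndrome. Suppose that the
codewords $u_{ij}$ and $u_{kj}$, meant for Rxs $i$ and $k$, have known
syndromes, and that one parity check matrix consists of the first rows of the
other. The common rows then give a known syndrome of $u_{ij}\oplus u_{kj}$. So
Rx $j$ has a hash of this sum and can decode it like any other codeword. This
is the only algebraic property that the decoders use.

In the same way, we take an unstructured code to be a level set of a random
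function. A second hash of each codeword specifies the message it carries. Each
auxiliary variable thus has a \emph{check rate} $r_a$ and a \emph{message rate}
$T_a$. The check rates must be large enough for Thm.~\ref{thm:dec} to apply.
The total rates must be small enough that, for an independent and identically
distributed (IID) source, all the hashes together are nearly uniform. The
transmitter can then prescribe their values.

\section{A General Inner Bound to the Capacity Region of the 3-CQBC}
\label{sec:main}

\begin{notation}
\label{not:conf}
A \emph{configuration} consists of the following random variables, with an
arbitrary joint PMF.
\begin{itemize}
\item The channel input $X$, and a variable $W$ that all Rxs decode.
\item Variables $Z_g$ for $g$ in a finite set $\cG=\cG_1\cup\cG_2\cup\cG_3$.
Rx $j$ decodes those with $g\in\cG_j$. The sets $\cG_j$ may overlap.
\item For each $j$ in a set $J\subseteq[3]$, two variables $Z_{ij}=U_{ij}$ and
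$Z_{kj}=U_{kj}$ in a finite field $\cF_j$ of size $\upsilon_j$. Their sum is
$Z_{j^+}=U_{ij}\oplus U_{kj}$.
\end{itemize}
Put $\cI=\{ij,kj:j\in J\}$ and $\cI_j=\cI\cap\{ji,jk\}$. Let $\cL_j$ be
$\cI_j\cup\cG_j$, together with $j^+$ when $j\in J$. It indexes the variables
other than $W$ that Rx $j$ decodes. For $B\subseteq J$ and
$\theta\in\prod_{j\in B}\cF_j$, write
$U_B^\theta=(U_{ij}\oplus\theta_jU_{kj}:j\in B)$, taking $i<k$. Entropies refer
to the state in which $Y_1Y_2Y_3$ is in the state $\rho_X$ given all the
classical variables.
\end{notation}

\begin{theorem}
\label{thm:main}
Fix a configuration with $\E\kappa(X)\le\tau$. Take real numbers $r_a$ and
$T_a\ge0$ for $a\in\cI\cup\cG$, and $T_0\ge0$. Put
$r_{j^+}=\min\{r_{ij},r_{kj}\}$ for $j\in J$. Split
$T_0=\sum_jT_0^{(j)}$ and $T_g=\sum_{j:\,g\in\cG_j}T_g^{(j)}$ into nonnegative
parts, and let
\[
 R_j=T_0^{(j)}+\sum_{g\in\cG_j}T_g^{(j)}+\sum_{a\in\cI_j}T_a .
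\]
Suppose that
\begin{equation}
\label{eq:S}
 r_A+T_A+\sum_{j\in B}r_{j^+}<H(Z_A,U_B^\theta\,|\,W)
\end{equation}
whenever $A\subseteq\cI\cup\cG$ and $B\subseteq J$ are not both empty,
$A\cap\{ij,kj:j\in B\}=\emptyset$, and every $\theta_j\ne0$. Suppose also that
for each $j\in[3]$,
\begin{align}
\label{eq:C1}
 r_E&>H(Z_E\,|\,Z_{\cL_j\setminus E},W,Y_j)
 &&\text{for }\emptyset\ne E\subseteq\cL_j,\\
\label{eq:C2}
 H(W)-T_0+r_E&>H(W,Z_E\,|\,Z_{\cL_j\setminus E},Y_j)
 &&\text{for }\cG_j\subseteq E\subseteq\cL_j .
\end{align}
Then $(R_1,R_2,R_3,\tau)$ is achievable.
\end{theorem}

\begin{proof}
The conditional entropy of a classical variable is nonnegative, so
\eqref{eq:C1} for singletons shows that every $r_a$ is positive.

We may assume $H(W)>T_0$. Indeed, appending to $W$ a variable independent of
everything else leaves \eqref{eq:S} and \eqref{eq:C1} unchanged and adds the
same amount to both sides of \eqref{eq:C2}. Choose $r_0>0$ with
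\begin{equation}
\label{eq:r0}
 r_0+T_0<H(W),
\end{equation}
close enough to equality that \eqref{eq:C2} holds with $r_0$ in place of
$H(W)-T_0$. Put $Z_0=W$, and replace $Z_g$ by the pair $(W,Z_g)$ for each
$g\in\cG$. This changes no entropy in \eqref{eq:S}--\eqref{eq:C2}. Let
$\cN=\{0\}\cup\cI\cup\cG$ and $Z=Z_\cN$, and let $(Z^n,X^n)$ be $n$ IID copies
of $(Z,X)$.

\smallskip\noindent\textbf{Code structure:} Each $a\in\cN$ is given a check map
$f_a$ and a message map $\varphi_a$, both acting on the sequence $z_a$.
\begin{itemize}
\item For $a\in\{0\}\cup\cG$, these are uniformly random functions into
$[\lceil2^{nr_a}\rceil]$ and $\prod_j[\lceil2^{nT_a^{(j)}}\rceil]$
respectively. The product runs over the Rxs that decode $Z_a$.
\item For $j\in J$ and $a\in\{ij,kj,j^+\}$, put
$\ell_a=\lceil nr_a/\log\upsilon_j\rceil$. Draw one uniform matrix $\Gamma_j$
over $\cF_j$ with $\max\{\ell_{ij},\ell_{kj}\}$ rows and $n$ columns. Let
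$f_a(u)$ be the first $\ell_a$ entries of $\Gamma_ju$. For $a\in\{ij,kj\}$, let
$\varphi_a(u)=\Gamma'_au$, where $\Gamma'_a$ is a uniform matrix with
$\lceil nT_a/\log\upsilon_j\rceil$ rows.
\end{itemize}
All these functions and matrices are drawn independently of each other and of
the source. Write $f(z)=(f_a(z_a):a\in\cN)$ and
$\varphi(z)=(\varphi_a(z_a):a\in\cN)$.

Assign to Rx $j$ its own factor of $\varphi_a$ for $a\in\{0\}\cup\cG_j$, and
all of $\varphi_a$ for $a\in\cI_j$. This identifies the codomain of $\varphi$
with $\cM_1\times\cM_2\times\cM_3$, where $\log|\cM_j|=nR_j+O(1)$. The $j$th
component of $\varphi(z)$ is a function of the tuple
$z^{(j)}=(z_a:a\in\{0\}\cup\cL_j)$. The hash
\[
 h_j(z^{(j)})=\big(f_a(z_a):a\in\{0\}\cup\cL_j\big)
\]
is a function of $f(z)$, because $f_{j^+}(z_{j^+})$ is obtained by adding the
first $\ell_{j^+}$ entries of $f_{ij}(z_{ij})$ and of $f_{kj}(z_{kj})$.
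Finally, draw $s$ uniformly from the codomain of $f$. It is part of the code
and is known to everyone.

\smallskip\noindent\textbf{Encoding rule:} For each $\um$, the codeword
$e(\um)$ is drawn once, when the code is built, from the conditional law of
$X^n$ given $f(Z^n)=s$ and $\varphi(Z^n)=\um$. If this event has probability
zero, any word is used.

\smallskip\noindent\textbf{Decoding POVMs:} Rx $j$ computes from $s$ the
corresponding value of $h_j$. It applies to this value and to $Y_j^n$ the POVM
of Thm.~\ref{thm:dec} for the source $Z_{\{0\}\cup\cL_j}$, the system $Y_j$ and
the hash $h_j$. It then applies the message maps to its estimate of $z^{(j)}$
and outputs the resulting element of $\cM_j$.

\smallskip\noindent\textbf{Error analysis:} For fixed maps, consider the
\emph{source experiment}, in which $X^n$ is sent and $(s,\um)$ is set to
$(f,\varphi)(Z^n)$. Let $\epsilon_j$ be the probability that Rx $j$ estimates
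its tuple wrongly in this experiment. Let $\epsilon_0$ be the $\ell_1$ distance
between the law of $(f,\varphi)(Z^n)$ and the uniform law on the codomain. The
next two expectations are over the maps.

\begin{proposition}
\label{prop:pack}
For each $j\in[3]$, $\E\epsilon_j\to0$.
\end{proposition}

\begin{proposition}
\label{prop:cover}
$\E\epsilon_0\to0$.
\end{proposition}

These are proved in Appendices \ref{app:pack} and \ref{app:cover}. Let
$\lambda(s,\um,x^n)\in[0,2]$ be the probability that the decoders for $s$ fail
to output $\um$ on the state $\rho_{x^n}$, plus the indicator of
$|\bar\kappa(x^n)-\E\kappa(X)|>n^{-1/4}$. The three measurements act on
different systems, so the ordinary union bound applies to their outcomes. With
Chebyshev's inequality, it shows that the mean of $\lambda$ in the source
experiment is at most $\epsilon_1+\epsilon_2+\epsilon_3+O(n^{-1/2})$.

In the random code with a uniform message, $(s,\um)$ is uniform, and the input
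has the same conditional law given $(s,\um)$ as in the source experiment. The
two laws of $(s,\um,x^n)$ are therefore at $\ell_1$ distance $\epsilon_0$.
Averaging also over the maps,
\[
 \E\,\lambda(s,\um,e(\um))\le
 \E[2\epsilon_0+\epsilon_1+\epsilon_2+\epsilon_3]+O(n^{-1/2})\longrightarrow0 .
\]
For each $n$, fix maps, a value $s$ and codewords for which the average of
$\lambda$ over $\um$ is at most this mean. The error of these deterministic
codes tends to $0$. Since $\kappa$ is bounded, their cost tends to
$\E\kappa(X)\le\tau$.
\end{proof}

\section{The Inner Bounds $\alpha_S$ and $\alpha_{US}$}
\label{sec:regions}

We now restate the two regions of \cite{GP} and check that they satisfy the
hypotheses of Thm.~\ref{thm:main}. Take $J=[3]$. The variables and rates of
\cite{GP} are listed below. We write
$\cD=\{\overline{12},\overline{23},\overline{31}\}$ for the indices of the
variables $Q_{12},Q_{23},Q_{31}$, and $\cD_j$ for the two that contain $j$. Put
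$M_j=\max\{S_{ij}+T_{ij},S_{kj}+T_{kj}\}$.
\[
\begin{array}{c|c|c|c|c}
 \text{index }a & Z_a & \text{code rate }\tilde R_a
 & \text{message rate }T_a & \Omega_a\\ \hline
 ij\in\cI & U_{ij} & S_{ij}+T_{ij} & T_{ij} & \log\upsilon_j\\
 j^+ & U_{ij}\oplus U_{kj} & M_j & \text{none} & \log\upsilon_j\\
 j\in[3] & V_j & K_j+L_j & L_j & H(V_j|W)\\
 d\in\cD & Q_d & \psi_d+\nu_d+\eta_d & \nu_d+\eta_d & H(Q_d|W)
\end{array}
\]
The change of variables is
\begin{equation}
\label{eq:dict}
 r_a=\Omega_a-\tilde R_a .
\end{equation}
It gives $r_{j^+}=\min\{r_{ij},r_{kj}\}$, as required.

Below, $A\subseteq\cI$, $B,C\subseteq[3]$ and $D\subseteq\cD$ range over all
choices with $A\cap\{ij,kj:j\in B\}=\emptyset$, and $\theta$ ranges over
$\prod_{j\in B}\cF_j$. An inequality in which no variable is selected reads
$0<0$ and is understood to be omitted, since otherwise both regions would be
empty.

\subsection{Coset Codes at All Receivers}

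Here $W$ is constant, the $Q_d$ are absent, and $\cG_j=\{j\}$. The region
$\alpha_S$ is the convex closure of the quadruples for which there are a PMF of
$(U_\cI,V_{[3]},X)$ with $\E\kappa(X)\le\tau$ and nonnegative numbers
$S_{ij},T_{ij},K_j,L_j$ such that $R_j=T_{ji}+T_{jk}+L_j$ and
\begin{align}
\label{eq:S1}
 S_A+M_B+K_C&>\Omega_A+\sum_{j\in B}\log\upsilon_j+\Omega_C
 -H(U_A,U_B^\theta,V_C),\\
\label{eq:S2}
 \tilde R_E&<\Omega_E-H(Z_E\,|\,Z_{\cL_j\setminus E},Y_j)
 \qquad(j\in[3],\ \emptyset\ne E\subseteq\cL_j).
\end{align}
In \cite{GP}, \eqref{eq:S2} is displayed as six families, according to whether
$E$ contains $j$ and $j^+$, with the maximum $M_j$ written as two inequalities.

\begin{theorem}[{\cite[Thm.~3]{GP}}]
\label{thm:S}
For every 3-CQBC, $\alpha_S\subseteq\mathcal C$.
\end{theorem}

\begin{proof}
Use \eqref{eq:dict} and $T_0=0$. Then \eqref{eq:S1} is \eqref{eq:S} for the
sets $A\cup C$ and $B$, and \eqref{eq:S2} is \eqref{eq:C1}. Since $W$ is
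constant and $\cG_j\neq\emptyset$, \eqref{eq:C2} is a case of \eqref{eq:C1}.
Apply Thm.~\ref{thm:main} and take the convex closure.
\end{proof}

\begin{remark}
The same substitution with $J=\{1\}$ gives \cite[Thm.~2]{GP}, where only Rx $1$
decodes a sum.
\end{remark}

\subsection{Adding the Unstructured Common Codes}

Now $\cG_j=\{j\}\cup\cD_j$. The region $\alpha_{US}$ is the convex closure of
the quadruples for which there are a PMF of $(W,Q_\cD,U_\cI,V_{[3]},X)$ with
$\E\kappa(X)\le\tau$ and nonnegative numbers
$S_{ij},T_{ij},K_j,L_j,\zeta_j,\psi_d,\nu_d,\eta_d$ as follows. For each cyclic
shift $(i,j,k)$ of $(1,2,3)$,
\[
 R_j=\zeta_j+\nu_{\overline{jk}}+\eta_{\overline{ij}}+T_{ji}+T_{jk}+L_j .
\]
With $\zeta=\zeta_1+\zeta_2+\zeta_3$,
\begin{align}
\label{eq:U1}
 S_A+M_B+K_C+\psi_D&>\Omega_A+\sum_{j\in B}\log\upsilon_j+\Omega_C
 +\sum_{d\in D}H(Q_D|W)-H(U_A,U_B^\theta,V_C\,|\,W),\\
\label{eq:U2}
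 \tilde R_E&<\Omega_{E\setminus\cD}
 +H(Q_{E\cap\cD}\,|\,Q_{\cD_j\setminus E},W)
 -H(Z_E\,|\,Z_{\cL_j\setminus E},W,Y_j),\\
\label{eq:U3}
 \zeta+\tilde R_E&<\Omega_{E\setminus\cD}+H(Q_{\cD_j}|W)
 -H(W,Z_E\,|\,Z_{\cL_j\setminus E},Y_j).
\end{align}
For each $j$, \eqref{eq:U2} is imposed for $\emptyset\ne E\subseteq\cL_j$ and
\eqref{eq:U3} for $\cG_j\subseteq E\subseteq\cL_j$.

\begin{theorem}[{\cite[Thm.~4]{GP}}]
\label{thm:US}
For every 3-CQBC, $\alpha_{US}\subseteq\mathcal C$.
\end{theorem}

\begin{proof}
Use \eqref{eq:dict} and $T_0^{(j)}=\zeta_j$. For $d=\overline{jk}$, let
$T_d^{(j)}=\nu_d$ and $T_d^{(k)}=\eta_d$. The rates $R_j$ then agree with those
of Thm.~\ref{thm:main}.

We have $\sum_{d\in D}H(Q_D|W)\ge\Omega_D$, and adjoining $Q_D$ to the last
entropy in \eqref{eq:U1} can only increase that entropy. So \eqref{eq:U1}
implies \eqref{eq:S} for the sets $A\cup C\cup D$ and $B$. By subadditivity,
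the middle terms on the right of \eqref{eq:U2} and \eqref{eq:U3} are at most
$\Omega_{E\cap\cD}$. So \eqref{eq:U2} implies \eqref{eq:C1}, and
\eqref{eq:U3} implies \eqref{eq:C2} because $H(W)\ge0$. Apply
Thm.~\ref{thm:main} and take the convex closure.
\end{proof}

\begin{remark}
We have kept \eqref{eq:U1}--\eqref{eq:U3} as they are printed in \cite{GP}, and
the proof shows that they ask for more than is needed. In \eqref{eq:U1} one may
write $H(Q_d|W)$ in the sum and include $Q_D$ in the last entropy. In
\eqref{eq:U2} and \eqref{eq:U3} one may replace the middle term by
$\sum_{d\in E\cap\cD}H(Q_d|W)$. One may also add $H(W)$ to the right side of
\eqref{eq:U3}.
\end{remark}

\appendices

\section{Proof of Proposition \ref{prop:pack}}
\label{app:pack}

We verify \eqref{eq:hyp} for $\cL=\{0\}\cup\cL_j$, $Y=Y_j$ and $h=h_j$. The
maps $f_a$ with $a\in\cL$ are independent, because the linear ones
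$f_{ji},f_{jk},f_{j^+}$ use the three different matrices
$\Gamma_i,\Gamma_k,\Gamma_j$. Each $f_a$ takes equal values at two given
distinct arguments with probability at most $2^{-nr_a}$. Two tuples with
difference set $E$ therefore collide with probability at most $2^{-nr_E}$.

If $0\notin E$, then $r_E>H(Z_E|Z_{\cL\setminus E},Y_j)$ by \eqref{eq:C1}. If
$0\in E$, then $\cG_j\subseteq E$, because every $Z_g$ contains $W$. The same
inequality is then \eqref{eq:C2} for $E\setminus\{0\}$, with $r_0$ in place of
$H(W)-T_0$. There are finitely many sets $E$, so \eqref{eq:hyp} holds for some
$\delta>0$, and Thm.~\ref{thm:dec} applies. \qed

\section{Proof of Proposition \ref{prop:cover}}
\label{app:cover}

Let $p$ be the PMF of $Z$, and let $N$ be the size of the codomain of
$(f,\varphi)$. Given two values $z,z'$ of $Z^n$, let
$A=\{a\in\cN:z_a=z'_a\}$, and write $v_a=z_a-z'_a$ for $a\in\cI$. Let $B$ be
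the set of $j\in J$ for which $v_{ij}$ and $v_{kj}$ are nonzero and
proportional, say $v_{ij}\oplus\theta_jv_{kj}=0$ with $\theta_j\ne0$. Call
$\xi=(A,B,\theta)$ the \emph{pattern} of the pair, and call it trivial if
$A=B=\emptyset$. The number of patterns is bounded independently of $n$. Put
\[
 \Phi_\xi=(Z_A,U_B^\theta),\qquad
 \gamma_\xi=r_A+T_A+\sum_{j\in B}r_{j^+}.
\]
Regard $\Phi_\xi$ as a function of $Z$, applied letter by letter to sequences.
A pair with pattern $\xi$ satisfies $\Phi_\xi(z)=\Phi_\xi(z')$.

\smallskip\noindent\underline{\emph{Collision probability}}: For a pair with
pattern $\xi$,
\begin{equation}
\label{eq:coll}
 N\Pr[(f,\varphi)(z)=(f,\varphi)(z')]=2^{n\gamma_\xi+O(1)},
\end{equation}
and the left side is exactly $1$ if $\xi$ is trivial. To see this, note that
both $N$ and the probability factor over the independent random functions and
matrix rows. A random function, or a row used by only one index $a\in\cN$,
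contributes its number of possible output values if $a\in A$, and contributes
$1$ otherwise. Each of the $\ell_{j^+}$ rows shared by $f_{ij}$ and $f_{kj}$
must annihilate both $v_{ij}$ and $v_{kj}$, so it contributes
\[
 \upsilon_j^{\,2-\dim\operatorname{span}\{v_{ij},v_{kj}\}} .
\]
This is one factor $\upsilon_j$ for each of $ij,kj$ that lies in $A$, and one
factor $\upsilon_j$ if $j\in B$. Multiplying the contributions gives
\eqref{eq:coll}, with the $O(1)$ due only to rounding.

\smallskip\noindent\underline{\emph{Second moment}}: Every nontrivial pattern
has $\gamma_\xi<H(\Phi_\xi)$. If $0\notin A$, this follows from \eqref{eq:S},
since conditioning does not increase entropy. If $0\in A$, add \eqref{eq:r0} to
\eqref{eq:S} for $A\setminus\{0\}$ and $B$, or use \eqref{eq:r0} alone when
both of these sets are empty. Choose $\delta>0$ with
$\gamma_\xi\le H(\Phi_\xi)-2\delta$ for all nontrivial $\xi$.

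Let $\cT$ be the set of $z$ such that
$\Pr[\Phi_\xi(Z^n)=\Phi_\xi(z)]\le2^{-n(H(\Phi_\xi)-\delta)}$ for every
nontrivial $\xi$. By Fact~\ref{fact:aep}, $p^n(\cT)\to1$. For fixed maps, let
$q(t)=\Pr[Z^n\in\cT,\ (f,\varphi)(Z^n)=t]$. The pairs in $\cT\times\cT$ with a
given nontrivial pattern $\xi$ have total weight at most
$2^{-n(H(\Phi_\xi)-\delta)}$ under $p^n\times p^n$. Hence \eqref{eq:coll} gives
\[
 N\,\E\sum_tq(t)^2
 =\sum_{z,z'\in\cT}p^n(z)p^n(z')\,N\Pr[(f,\varphi)(z)=(f,\varphi)(z')]
 \le1+O(2^{-n\delta}).
\]
By the Cauchy--Schwarz inequality,
\[
 \E\Big(\sum_t\Big|q(t)-\frac1N\Big|\Big)^2
 \le N\,\E\sum_tq(t)^2-2p^n(\cT)+1\longrightarrow0 .
\]
The law of $(f,\varphi)(Z^n)$ is at $\ell_1$ distance $1-p^n(\cT)$ from $q$.
Therefore $\E\epsilon_0\to0$. \qed

\end{document}
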